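# Preservation of Commutation Relations and Physical Realizability of Bloch Equations at Arbitrary Spin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear quantum stochastic differential equation for a two-level system preserves the Pauli commutation relations only if its drift obeys restrictions such as $T_2\le 2T_1$. This paper asks which restrictions survive when the drift remains affine but the noise is arbitrary. The answer depends on the largest norm $N$ reached by the system variables, assumed finite. A drift is compatible with the commutation relations exactly when it is the Heisenberg drift of an open spin $N/2$, or equivalently of the total spin of $N$ two-level atoms. An explicit matrix inequality of order $N+2$ is necessary for this. It is proved sufficient for every $N$ when the relaxation is axially symmetric, as in the Bloch equations, and for every drift when $N\le2$. In particular, $T_2\le 2(\lfloor N/2\rfloor+1)T_1$, and equality is attained for every $N$. Moreover, any drift that leaves the ball of radius $N$ invariant becomes realizable after adding isotropic damping equal to $1/N$ of its total relaxation rate. This constant is optimal for odd $N$.

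## I. Introduction

A coherent controller is usually designed as a quantum stochastic differential equation (QSDE), and one must then decide whether any quantum system obeys that equation. For linear systems, this *physical realizability* is tied to preservation of the canonical commutation relations [1]. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [2] obtained the two-level counterpart. They considered

$$dx=(F_0+Fx)\,dt+G_1x\,d\bar W_1+G_2x\,d\bar W_2,\tag{1}$$

with $x(0)$ the vector of Pauli matrices, and characterized both realizability and preservation of the Pauli commutation relations. Their conditions include $G_i^T=-G_i$ and $F+F^T+G_1G_1^T+G_2G_2^T=0$, which force the well-known inequality $T_2\le2T_1$ of [3]. Later extensions treat the generators of $SU(n)$ [4], [5] and other families of variables closed under multiplication [6].

The Pauli commutation relations, however, hold for every spin. The conditions of [2] also rest on bilinearity of the noise and on the product rule for spin $1/2$. It is therefore natural to ask what the commutation relations alone say about the drift $(F_0,F)$.

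Existing results do not settle this. For a two-level system, none of the three relaxation rates exceeds the sum of the other two [7]. The sharp extension to $d$ levels bounds the largest rate by $1/d$ times the sum of all $d^2-1$ rates [8], [9], so it gives no relation among the three rates of a higher spin vector. Self-adjoint couplings linear in the spin give closed equations at any spin [10], but they retain $T_2\le2T_1$. On the other hand, the quadrupolar relaxation formulas for spin $1$ [11] give $T_2=4T_1$ when only double-quantum transitions are kept. Closest in spirit is [12], where positive maps are implemented from $N$ input copies to one output, with added noise of order $1/N$. Here no copies may be consumed, since the same spin must follow the prescribed equation at all times.

The contributions are as follows, with $N$ denoting twice the largest spin.

- A matrix inequality of order $N+2$ is necessary for realizability. It is sufficient for $N\le2$ (Theorem 1).
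- For axially symmetric relaxation it is sufficient for every $N$ (Theorem 2). This is the main result, and the realizing systems are explicit.
- The relaxation rates of any realizable drift satisfy $\Gamma_1\le(\lfloor N/2\rfloor+1)(\Gamma_2+\Gamma_3)$, with optimal constant (Corollary 1). Conversely, invariance of the ball of radius $N$ suffices up to isotropic damping of relative size $1/N$ (Theorem 3).
- Exactly the realizable drifts occur in evolutions of largest spin $N/2$ that merely preserve the commutation relations. This holds for arbitrary noise, even if the evolution must start from the Pauli matrices (Theorem 4).

Sufficiency of the matrix inequality for $N\ge3$ without axial symmetry is not proved.

Section II introduces the systems under study, and Section III collects the algebraic tools. Realizability is treated in Section IV and preservation of the commutation relations in Section V. Section VI concludes.

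## II. Open Quantum Systems of Arbitrary Spin

A *spin triple* is a vector $x=(x_1,x_2,x_3)^T$ of bounded self-adjoint operators satisfying the Pauli commutation relations

$$[x_a,x_b]=2i\sum_c\epsilon_{abc}x_c .\tag{2}$$

The irreducible triple $X^{(N)}$ is the restriction of $\sigma^{(1)}+\dots+\sigma^{(N)}$ to the symmetric subspace $\mathrm{Sym}^N\cong\mathbb C^{N+1}$ of $N$ two-level atoms. Here $\sigma^{(j)}$ is the Pauli vector of atom $j$. Throughout, $N\ge1$, $n=N+1$ and $X=X^{(N)}$. In the usual basis $|0\rangle,\dots,|N\rangle$, with $X_+=(X_1+iX_2)/2$,

$$X_3|k\rangle=(2k-N)|k\rangle,\qquad X_+|k\rangle=c_k|k+1\rangle,\qquad c_k=\sqrt{(k+1)(N-k)} .$$

Every spin triple integrates to a unitary representation of $SU(2)$, and is therefore a direct sum of triples $X^{(M)}$ with $M\ge0$. Its *size* $\|x_3\|$ is the largest $M$ that occurs.

A finite-level system with Hamiltonian $\mathcal H$, coupled to finitely many vacuum fields through operators $L_j$, has the Heisenberg evolution [13], [14]

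$$dZ=\mathcal L(Z)\,dt+\sum_j\big([Z,L_j]\,dW_j^\dagger+[L_j^\dagger,Z]\,dW_j\big),\tag{3}$$

with Lindblad operator

$$\mathcal L(Z)=-i[Z,\mathcal H]+\sum_j\Big(L_j^\dagger ZL_j-\tfrac12\{L_j^\dagger L_j,Z\}\Big).\tag{4}$$

The maps $e^{t\mathcal L}$, $t\ge0$, are unital and completely positive (UCP). In dimension $n$, one may take $\mathcal H$ and the $L_j$ traceless and use at most $n^2-1$ couplings [3]. Maps act on triples componentwise.

A *drift* is a pair $(F_0,F)\in\mathbb R^3\times\mathbb R^{3\times3}$. It is a *Bloch drift* if

$$F_0=\big(0,\,0,\,N(g_+-g_-)\big)^T,\qquad \tfrac12(F+F^T)=-\mathrm{diag}(\gamma_2,\gamma_2,\gamma_1),\qquad \gamma_1=g_++g_- ,\tag{5}$$

for real numbers $g_+,g_-,\gamma_2$. The antisymmetric part of $F$ represents a magnetic field and is unrestricted. For positive rates, the relaxation times are $T_1=1/\gamma_1$ and $T_2=1/\gamma_2$. The equilibrium polarization in the absence of a transverse field is $\mu=(g_+-g_-)/\gamma_1$.

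The first goal is to decide when (3), applied to $X$, has a prescribed drift $F_0+FX$. Unlike in (1), the noise coefficients need not be linear in $X$. The second goal is to answer the same question when unitarity is dropped and only (2) is retained.

## III. Notation and Algebraic Preliminaries

The first lemma compares spins of different sizes. Its proof uses the optimal cloning map [15].

**Lemma 1.** The following statements hold.

*i.* If $M<N$, every self-adjoint triple on $\mathbb C^{M+1}$ sufficiently close to $X^{(M)}$ equals $\Psi(X)$ for some UCP map $\Psi$.

*ii.* Every spin triple of size at most $N$ equals $\Psi(X)$ for some UCP map $\Psi$.

*Proof:* Let $\mathcal R$ be the convex set of UCP images of $X$ on $\mathbb C^{M+1}$. Let $v_a^\pm$ be unit eigenvectors of $X_a$ with eigenvalues $\pm N$, so that $\langle v_a^\pm|X_b|v_a^\pm\rangle=\pm N\delta_{ab}$. For self-adjoint $Y_a$ with $\|Y_a\|\le N/3$, the map

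$$Z\mapsto\sum_{a,\pm}\langle v_a^\pm|Z|v_a^\pm\rangle\Big(\frac I6\pm\frac{Y_a}{2N}\Big)$$

is UCP and sends $X$ to $Y$. Thus $0$ is an interior point of $\mathcal R$, which proves (*i*) for $M=0$.

For $1\le M<N$, the Clebsch–Gordan decomposition gives an intertwining isometry $V:\mathbb C^{M+1}\to\mathbb C^{N+1}\otimes\mathbb C^{N-M+1}$. By the Wigner–Eckart theorem, $V^\dagger(X\otimes I)V=\lambda X^{(M)}$ for a scalar $\lambda$. Taking the scalar product with $X^{(M)}$ and using the Casimir values gives

$$\lambda=\frac{M(M+2)+N(N+2)-(N-M)(N-M+2)}{2M(M+2)}=\frac{N+2}{M+2}>1 .$$

Hence $X^{(M)}$ lies strictly between a point of $\mathcal R$ and the interior point $0$, and so is itself interior. This proves (*i*). Statement (*ii*) follows by taking a direct sum over irreducible components, with the identity map on those of size $N$. ∎

Let $\mathcal T_N$ be the set of triples $\mathcal L(X)$, where $\mathcal L$ ranges over the Lindblad operators on $\mathbb C^{N+1}$. Denote the flow of a drift by

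$$\varphi_t(y)=e^{Ft}y+\int_0^te^{Fu}F_0\,du .$$

**Lemma 2.** The following statements hold.

*i.* $\mathcal T_N$ is a closed convex cone.

*ii.* Let $y$ be a spin triple of size $N$. Suppose that for each $t>0$ there are a spin triple $y_t$ of size at most $N$ and a UCP map $\Phi_t$ with $\Phi_t(y_t)=\varphi_t(y)$. Then $F_0+FX\in\mathcal T_N$.

*Proof:* Lindblad operators form a convex cone, so $\mathcal T_N$ does too. Since $\sum_aX_a^2$ is scalar, (4) gives

$$\sum_a\mathrm{Tr}\big(X_a\mathcal L(X_a)\big)=-\frac12\sum_{a,j}\|[X_a,L_j]\|_{HS}^2 .$$

By irreducibility, $\sum_a\|[X_a,L]\|_{HS}^2$ is positive definite on traceless $L$. Take a convergent sequence in $\mathcal T_N$, written with traceless operators and $n^2-1$ couplings. The identity shows that the couplings are bounded. Then $[X,\mathcal H]$ is bounded, and so is $\mathcal H$. Passing to a subsequence proves (*i*).

For (*ii*), choose an isometry $V$ with $V^\dagger yV=X$. By Lemma 1, choose UCP maps $\Psi_t$ with $\Psi_t(X)=y_t$. The map $\Xi_t=V^\dagger\Phi_t(\Psi_t(\cdot))V$ is UCP and sends $X$ to $\varphi_t(X)$. Its Kraus operators, divided by $\sqrt t$, exhibit $(\Xi_t-\mathrm{id})/t$ as a Lindblad operator. Thus $(\varphi_t(X)-X)/t\in\mathcal T_N$. Now let $t\to0$ and use (*i*). ∎

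The realizability condition for size $N$ is expressed through the next larger spin. With $S=X^{(N+1)}$, define the Hermitian matrix of order $N+2$

$$K_N(F_0,F)=(N+1)\,\mathrm{Tr}(F)\,I-F_0^TS-\frac12\sum_{a,b}F_{ab}\{S_a,S_b\}.\tag{6}$$

Label the additional atom by $0$, and let $\Pi$ be the projection of $\mathbb C^2\otimes\mathrm{Sym}^N$ onto $\mathrm{Sym}^{N+1}$. As in [2], write $\Theta(\beta)_{ab}=\sum_c\epsilon_{abc}\beta_c$.

**Lemma 3.** The matrix $K_N$ has the following properties.

*i.* With $f=F_0/N$ and $\hat h=-\sum_a\sigma_a^{(0)}(f+F\sigma^{(1)})_a$,

$$K_N(F_0,F)=-n\,\Pi\Big(\sum_a\sigma_a\otimes(F_0+FX)_a\Big)\Pi=Nn\,\Pi\hat h\Pi .$$

*ii.* In the Cartesian basis of $\mathrm{Sym}^2$, where $(X^{(2)}_a)_{bc}=-2i\epsilon_{abc}$,

$$K_1(F_0,F)=2\big(F+F^T-\mathrm{Tr}(F)I+i\Theta(F_0)\big).$$

*iii.* Put $\gamma_1=-F_{33}$, $\gamma_2=-(F_{11}+F_{22})/2$ and $g_\pm=(\gamma_1\pm f_3)/2$. Then $\langle\ell|K_N|\ell\rangle=2\kappa(\ell)$ for $0\le\ell\le n$, where

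$$\kappa(\ell)=N\big(g_+(n-\ell)+g_-\ell\big)-2(\gamma_1-\gamma_2)\,\ell(n-\ell).\tag{7}$$

For a Bloch drift, $K_N$ is diagonal.

*Proof:* Permutation symmetry gives

$$S_a=n\,\Pi\sigma_a^{(0)}\Pi,\qquad \tfrac12\{S_a,S_b\}=n\delta_{ab}I+Nn\,\Pi\sigma_a^{(0)}\sigma_b^{(1)}\Pi,$$

which proves (*i*). Property (*ii*) follows from $(S_aS_b)_{cd}=4(\delta_{ab}\delta_{cd}-\delta_{ad}\delta_{bc})$, valid for $S=X^{(2)}$.

For (*iii*), the matrices $S_1$, $S_2$, $S_1^2-S_2^2$ and $\{S_a,S_b\}$ with $a\ne b$ have zero diagonal. Their coefficients in (6) vanish for a Bloch drift. Since $S_1^2+S_2^2=n(n+2)-S_3^2$, the remaining part of (6) is

$$\gamma_2(n^2-S_3^2)+\gamma_1(S_3^2-n)-N(g_+-g_-)S_3 .$$

Substituting $S_3=2\ell-n$ gives $2\kappa(\ell)$. ∎

The realizing systems will be built from weighted shifts. A *jump* with integer step $q$ and rates $a(k)\ge0$ is the coupling

$$L=\sum_k\sqrt{a(k)}\,|k+q\rangle\langle k|,$$

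where $a(k)=0$ unless $0\le k+q\le N$. Its *velocity* is $b(k)=q\,a(k)$. Its *excess*, defined for $0\le k<N$, is

$$E(k)=\Big(\sqrt{(k+1)(N-k-q)\,a(k)}-\sqrt{(N-k)(k+1+q)\,a(k+1)}\Big)^2 .\tag{8}$$

Both radicands are nonnegative by the restriction on $a$.

**Lemma 4.** Let $(F_0,F)$ be a Bloch drift with $F=F^T$. Suppose that a finite family of jumps has total velocity $g_+(N-k)-g_-k$ for $0\le k\le N$, and total excess at most $\kappa(k+1)$ for $0\le k<N$. Then $F_0+FX\in\mathcal T_N$.

*Proof:* Take $\mathcal H=0$. For one jump, $\mathcal L(X_3)|k\rangle=2b(k)|k\rangle$. Also $\mathcal L(X_+)|N\rangle=0$, and $\mathcal L(X_+)|k\rangle=-\gamma(k)X_+|k\rangle$ for $k<N$, where

$$2c_k^2\gamma(k)=c_k^2\big(a(k)+a(k+1)\big)-2c_kc_{k+q}\sqrt{a(k)a(k+1)} .$$

The last term is read as zero if either rate vanishes. Expanding (8) turns this into

$$2c_k^2\gamma(k)=(k+1)b(k)-(N-k)b(k+1)+E(k).\tag{9}$$

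These identities add over a family of jumps.

A jump of step $0$ has no velocity and has excess $c_k^2\big(\sqrt{a(k+1)}-\sqrt{a(k)}\big)^2$. This can be any nonnegative sequence. After adding one such jump, the total excess is exactly $\kappa(k+1)$.

The prescribed velocity gives $\mathcal L(X_3)=N(g_+-g_-)-\gamma_1X_3$. With $\ell=k+1$ and $c_k^2=\ell(n-\ell)$, it also gives

$$(k+1)b(k)-(N-k)b(k+1)=2\gamma_1c_k^2-N\big(g_+(n-\ell)+g_-\ell\big)=2\gamma_2c_k^2-\kappa(\ell).$$

By (9), $\mathcal L(X_+)=-\gamma_2X_+$. Taking adjoints completes the proof. ∎

## IV. Physical Realizability

Every operator on $\mathbb C^{N+1}$ is a polynomial in $X$. The following definition therefore extends that of [2] to polynomial Hamiltonians and couplings, with only the drift prescribed.

**Definition 1.** A drift $(F_0,F)$ is *physically realizable at size $N$* if there are $\mathcal H$ and finitely many $L_j$ on $\mathbb C^{N+1}$ such that $\mathcal L(X)=F_0+FX$. The set of these drifts is denoted by $\mathcal C_N$.

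By Lemma 2, $\mathcal C_N$ is a closed convex cone. Unitary conjugation shows that it is invariant under $(F_0,F)\mapsto(OF_0,OFO^T)$ for $O\in SO(3)$. Adding $\alpha^TX$ to $\mathcal H$ adds $-2\Theta(\alpha)$ to $F$, so membership does not depend on the antisymmetric part of $F$.

The test below compresses a two-atom operator to a symmetric subspace, as in the symmetric extension hierarchy [16]. The case $N=1$ is the criterion of [3].

**Theorem 1.** If $(F_0,F)\in\mathcal C_N$, then

$$K_N(F_0,F)\ge0 .\tag{10}$$

For $N=1$ and $N=2$, the converse holds for every drift.

*Proof:* Let $P=NI-\sum_a\sigma_a\otimes X_a$. This operator is the restriction of $2\sum_{j=1}^N(I-\mathrm{swap}_{0j})$. Hence $P\ge0$ and $P\Pi=0$. By Lemma 3(*i*) and (4),

$$K_N=n\,\Pi\,(\mathrm{id}\otimes\mathcal L)(P)\,\Pi=n\sum_j\Pi(I\otimes L_j^\dagger)P(I\otimes L_j)\Pi\ge0 .$$

Now let $N=1$. For a row vector $\Lambda$ with complex conjugate $\Lambda^\#$, the coupling $L=\Lambda\sigma$ has drift [2]

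$$F_0=-2i\Theta(\Lambda)\Lambda^\dagger,\qquad F=\Lambda^\dagger\Lambda+\Lambda^T\Lambda^\#-2\Lambda\Lambda^\dagger I .$$

Lemma 3(*ii*) and the identity $\Theta(\Theta(\beta)\eta)=\eta\beta^T-\beta\eta^T$ give $K_1=8\Lambda^\dagger\Lambda$. Three couplings thus produce any nonnegative $K_1$. The map $(F_0,F+F^T)\mapsto K_1$ is a linear bijection onto the Hermitian $3\times3$ matrices, so the converse follows.

For $N=2$, the following theorem of [17] is used. A two-qubit state $\rho_{AB}$ has an extension $\omega_{ABB'}$ with $\omega_{AB}=\omega_{AB'}=\rho_{AB}$ if and only if

$$\mathrm{Tr}\,\rho_B^2\ge\mathrm{Tr}\,\rho_{AB}^2-4\sqrt{\det\rho_{AB}} .\tag{11}$$

Since $\mathcal C_2$ is a closed convex cone, it suffices to show that each nonzero linear functional that is nonnegative on $\mathcal C_2$ is nonnegative on all drifts satisfying (10). Such a functional vanishes on the antisymmetric part of $F$. It therefore has the form

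$$(2f,F)\mapsto\mathrm{Tr}\big(\rho K_1(f,F)\big)$$

for a Hermitian matrix $\rho\neq0$ on $\mathrm{Sym}^2$. Two families of realizable drifts constrain $\rho$.

First, let $(f,F)\in\mathcal C_1$. The total spin of two independent atoms with this drift has drift $(2f,F)$. Applying Lemma 2(*ii*) to their semigroup gives $(2f,F)\in\mathcal C_2$. Hence $\rho\ge0$, and one may assume $\mathrm{Tr}\,\rho=1$. In the Cartesian basis write $\rho=R+iA$, with $R$ real symmetric and $A$ real antisymmetric. Let $r_1,r_2,r_3$ be the eigenvalues of $R$.

Second, in the Cartesian basis the coupling $L=\sqrt2\,\mathrm{diag}(\beta_1,\beta_2,\beta_3)$, with $\beta$ real, gives

$$\mathcal L(X_a)=-t_a^2X_a,\qquad t=(\beta_2-\beta_3,\ \beta_3-\beta_1,\ \beta_1-\beta_2).$$

Rotate this drift to the principal axes of $R$. Lemma 3(*ii*) then yields

$$\sum_aw_at_a^2\ge0\quad\text{whenever }t_1+t_2+t_3=0,\qquad w_a=1-2r_a .$$

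The determinant of this form in $(t_1,t_2)$ is $w_1w_2+w_2w_3+w_3w_1$, which must be nonnegative. As $\sum_aw_a=1$, this says $\sum_aw_a^2\le1$, that is, $\mathrm{Tr}\,R^2\le1/2$.

Regard $\rho$ as a two-qubit state. Its one-qubit marginal has Bloch vector $\frac12\mathrm{Tr}(\rho X^{(2)})$, of squared length $2\|A\|_{HS}^2$. Consequently

$$\mathrm{Tr}\,\rho_B^2=\tfrac12+\|A\|_{HS}^2\ge\mathrm{Tr}\,R^2+\|A\|_{HS}^2=\mathrm{Tr}\,\rho^2 .$$

By (11), an extension $\omega$ exists. Its two prescribed marginals are supported on symmetric subspaces, so $\omega$ is supported on $\mathrm{Sym}^3$. Lemma 3(*i*) now gives

$$\mathrm{Tr}\big(\rho K_1(f,F)\big)=\tfrac13\mathrm{Tr}\big(\omega K_2(2f,F)\big),$$

which is nonnegative under (10). ∎

For the Bloch equations, (10) is the only obstruction at any spin.

**Theorem 2.** For every $N\ge1$, a Bloch drift is physically realizable at size $N$ if and only if $K_N\ge0$, that is,

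$$\kappa(\ell)\ge0,\qquad \ell=0,1,\dots,N+1 .\tag{12}$$

When $\gamma_1,\gamma_2>0$, this condition reads

$$1-\mu y\ \ge\ \Big(1+\frac1N\Big)\Big(1-\frac{T_1}{T_2}\Big)(1-y^2),\qquad y=\frac{2\ell}{N+1}-1,\quad \ell=0,\dots,N+1 .\tag{13}$$

*Proof:* Necessity follows from Theorem 1 and Lemma 3(*iii*). Conditions (12) and (13) are equivalent because

$$\frac{2\kappa(\ell)}{Nn}=\gamma_1-(g_+-g_-)y-\frac nN(\gamma_1-\gamma_2)(1-y^2).\tag{14}$$

For sufficiency, assume $F=F^T$.

*Step 1: extreme rays.* The map $(g_+,g_-,\gamma_2)\mapsto\kappa$ is a linear bijection onto the real polynomials of degree at most two. Those satisfying (12) form a pointed polyhedral cone. A polynomial on an extreme ray vanishes at two of the points $0,\dots,n$. To have one sign on the remaining points, its roots must be adjacent or be $0$ and $n$. The cone is therefore generated by

$$\ell(n-\ell)\qquad\text{and}\qquad Nn(\ell-p)(\ell-p-1),\quad p=0,\dots,N .$$

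It suffices to realize these generators. The first has $g_\pm=0$, and Lemma 4 applies with the empty family. For the others, fix $p$ and put $r=N-p$. Evaluating (7) at $0$ and $n$ gives

$$g_+=p(p+1),\qquad g_-=r(r+1).$$

*Step 2: the couplings.* Take one jump of step $+1$ with rates $a(k)$, and one of step $-1$ with rates $d(k)$, where

$$a(k)=\frac{g_+}{n}\begin{cases}pr+n(p-k),&k\le p,\\[2pt] g_+\dfrac{N-k}{k+1},&k\ge p,\end{cases}\qquad\quad d(k)=\frac{g_-}{n}\begin{cases}g_-\dfrac{k}{N-k+1},&k\le p,\\[6pt] pr+n(k-p),&k\ge p.\end{cases}$$

The two expressions for each rate agree at $k=p$, and $a(N)=d(0)=0$. For each level $k\ne p$, add one separate jump to an end of the ladder. With $s=|k-p|$, it is

$$\sqrt{\frac{g_+\,s(s+1)}{k(k+1)}}\;|0\rangle\langle k|\quad\text{if }k>p,\qquad\quad\sqrt{\frac{g_-\,s(s+1)}{(N-k)(N-k+1)}}\;|N\rangle\langle k|\quad\text{if }k<p .$$

The construction is symmetric under the reflection $k\mapsto N-k$ combined with $p\leftrightarrow r$. This reflection reverses velocities and carries the excess at $k$ to the excess at $N-1-k$. It acts in the same way on the requirements of Lemma 4. It is thus enough to check them for $k=p+s$ with $s\ge0$.

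*Step 3: the velocity.* Direct expansion gives

$$g_+(N-k)-ns(s+1)=(k+1)(pr-ns).$$

Hence the jump of step $+1$ and the jump from $k$ to $0$ together have velocity $\frac{g_+}{n}(pr-ns)$ at $k$. Since $g_+-g_-=n(p-r)$, the total velocity is

$$\frac{g_+}{n}(pr-ns)-\frac{g_-}{n}(pr+ns)=pr(p-r)-(g_++g_-)s=g_+(N-k)-g_-k,$$

as required.

*Step 4: the excess.* Let $0\le s<r$. The bound to be proved is $\kappa(k+1)=Nn\,s(s+1)$.

The jump of step $+1$ has zero excess, because both radicands in (8) equal $g_+^2(N-k)(N-k-1)/n$.

The jumps to $N$ start below $p$ and contribute nothing. The jump from $k+1$ to $0$ also contributes nothing, since $k+1+q=0$ for it. The jump from $k$ to $0$ is present only if $s\ge1$. In that case $k\ge p+1$, and it contributes

$$\frac{Ng_+\,s(s+1)}{k}\le Np\,s(s+1).\tag{15}$$

For the jump of step $-1$, put $u=k(N-k)$ and $w=pr+ns$. The two radicands in (8) are

$$\xi=\frac{g_-}{n}\,w(u+n),\qquad \eta=\frac{g_-}{n}\,u(w+n),$$

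so that

$$\xi-\eta=g_-(w-u)=g_-\,s(k+p+1).$$

The excess therefore vanishes for $s=0$. For $s\ge1$ one has $\xi\ge\eta>0$, and

$$k+p+1\le2k,\qquad u\ge k,\qquad w+n\ge(r+1)k .$$

It follows that

$$(\sqrt\xi-\sqrt\eta)^2\le\frac{(\xi-\eta)^2}{4\eta}\le\frac{n\,g_-\,s^2k^2}{u(w+n)}\le nr\,s^2\le Nr\,s(s+1),\tag{16}$$

where the last inequality uses $s\le N$.

By (15) and (16), the total excess is at most $N^2s(s+1)\le\kappa(k+1)$. Lemma 4 completes the proof. ∎

The *relaxation rates* $\Gamma_1\ge\Gamma_2\ge\Gamma_3$ of a drift are the negated real parts of the eigenvalues of $F$. The next statement does not assume axial symmetry. For $N=1$ it reduces to the inequality of [7].

**Corollary 1.** Every drift in $\mathcal C_N$ satisfies

$$\Gamma_1\le\big(\lfloor N/2\rfloor+1\big)(\Gamma_2+\Gamma_3).\tag{17}$$

Every Bloch drift in $\mathcal C_N$ with positive rates satisfies

$$T_2\le2\big(\lfloor N/2\rfloor+1\big)T_1 .\tag{18}$$

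For each $N$, both bounds are attained by a Bloch drift with positive rates and $F_0=0$.

*Proof:* Put $\nu=\lfloor N/2\rfloor+1$ and use the notation of Lemma 3(*iii*). By Theorem 1,

$$0\le\kappa(\ell)+\kappa(n-\ell)=Nn\gamma_1-4(\gamma_1-\gamma_2)\,\ell(n-\ell).$$

At $\ell=\lfloor n/2\rfloor$, the number $4\ell(n-\ell)$ equals $n^2$ for odd $N$ and $N(N+2)$ for even $N$. In both cases the inequality becomes $\gamma_1\le2\nu\gamma_2$, which gives (18).

Let $\tau=-\mathrm{Tr}\,F=\gamma_1+2\gamma_2$. By rotation invariance, $-v^TFv\le\nu\tau/(\nu+1)$ for every real unit vector $v$. Now $\Gamma_1$ is at most the largest eigenvalue of $-(F+F^T)/2$, and $\tau=\Gamma_1+\Gamma_2+\Gamma_3$. This proves (17).

For equality, take $F_0=0$ and $F=-\mathrm{diag}(1,1,2\nu)$. Then $\kappa(\ell)=Nn\nu-2(2\nu-1)\ell(n-\ell)$, whose minimum over the integers is zero. Theorem 2 applies. ∎

The largest possible ratios $T_2/T_1$ at spins $\frac12,1,\frac32,2,\frac52,3,\dots$ are thus $2,4,4,6,6,8,\dots$

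Theorem 2 also gives a sufficient condition for general drifts. Define

$$h(v)=-v^T\big(F_0/N+Fv\big),\qquad v\in\mathbb R^3,\ |v|=1 .$$

The inequality $h\ge0$ says that the flow $\varphi_t$ leaves the ball of radius $N$ invariant.

**Theorem 3.** Every drift in $\mathcal C_N$ satisfies $h\ge0$. Conversely, if $h\ge0$ and $\tau=-\mathrm{Tr}\,F$, then

$$\Big(F_0,\ F-\frac\tau N I\Big)\in\mathcal C_N .\tag{19}$$

For odd $N$, the constant $1/N$ cannot be decreased. For even $N$, it cannot be decreased below $1/(N+1)$.

*Proof:* Put all $N+1$ atoms in the pure state with Bloch vector $v$. By Lemma 3(*i*), the expectation of $K_N$ is $Nn\,h(v)$. The first assertion follows from Theorem 1.

For the converse, assume $F=F^T$. One may also assume $h>0$, by replacing $F$ with $F-\varepsilon I$ and using closedness of $\mathcal C_N$. Finsler's lemma [18] states that if a real quadratic form $Q$ is positive at all nonzero zeros of a quadratic form $B$, then $Q+\lambda B$ is positive definite for some real $\lambda$. Apply it on $\mathbb R^4$ to

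$$Q=-v_0F_0^Tv/N-v^TFv,\qquad B=|v|^2-v_0^2 .$$

Setting $v_0=1$ shows that, on the unit sphere, $h$ is a sum of squares of affine functions.

The function $h$ determines $F_0$ and $F$ linearly, and the drift in (19) is linear in $(F_0,F)$. By convexity and rotation invariance, it suffices to treat $h(v)=(\beta v_3-z)^2$ with $\beta,z\in\mathbb R$. In that case $\tau=\beta^2+3z^2$, and (19) is the Bloch drift with

$$g_+-g_-=2\beta z,\qquad\gamma_2=z^2+\tau/N,\qquad\gamma_1=\gamma_2+\beta^2 .$$

The right-hand side of (14) equals

$$(\beta y-z)^2+\frac{\tau-\beta^2(1-y^2)}{N}\ge0,$$

so Theorem 2 gives (19).

Finally, the drift $F_0=0$, $F=-\mathrm{diag}(0,0,1)$ has $h\ge0$ and $\tau=1$. If $(0,F-\varepsilon I)\in\mathcal C_N$, then the inequality $\gamma_1\le2\nu\gamma_2$ gives $\varepsilon\ge1/(2\nu-1)$. This is $1/N$ for odd $N$ and $1/(N+1)$ for even $N$. ∎

## V. Preservation of the Commutation Relations

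This section shows that the preceding bounds follow from (2) and the size alone. Consider operators on the tensor product of an initial Hilbert space and the Fock space of finitely many fields. Let $\mathbb E_s$ be the vacuum conditional expectation at time $s$, which is a UCP map [14].

**Definition 2.** A *commutation-preserving evolution* with drift $(F_0,F)$ is an adapted family of spin triples $x(t)$, $t\ge0$, such that

$$\mathbb E_s\,x(s+t)=\varphi_t(x(s)),\qquad s,t\ge0 .\tag{20}$$

Its *size* is $\sup_t\|x_3(t)\|$.

Equation (20) holds whenever $dx=(F_0+Fx)\,dt+dM$ for a martingale $M$, as one sees by applying $\mathbb E_s$ to the integrated equation. It thus covers (1). It also covers creation, annihilation and counting noise with nonlinear or history-dependent coefficients. Neither unitarity nor any anticommutation relation is assumed.

**Theorem 4.** For a drift $(F_0,F)$ and an integer $N\ge1$, the following are equivalent.

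*i.* The drift is physically realizable at size $N$.

*ii.* There is a Lindblad operator for $N$ two-level atoms under which $y=\sum_j\sigma^{(j)}$ satisfies $\mathcal L(y)=F_0+Fy$.

*iii.* There is a commutation-preserving evolution of size $N$ with this drift.

*iv.* There is such an evolution with initial space $\mathbb C^2$ and $x(0)=\sigma$.

*Proof:* Clearly (*iv*) implies (*iii*). So does (*ii*), through the unitary evolution (3).

Assume (*iii*). The sizes of the triples $x(t)$ are integers, so some $x(s)$ has size $N$. Lemma 2(*ii*), with $y=x(s)$, $y_t=x(s+t)$ and $\Phi_t=\mathbb E_s$, gives (*i*).

Now assume (*i*), realized by a Lindblad operator $\mathcal L$ with data $\mathcal H$ and $L_j$. By Lemma 1(*i*), there are $\varepsilon>0$ and UCP maps $\Psi_M$ such that

$$\Psi_M(X)=X^{(M)}+\varepsilon\big(F_0+FX^{(M)}\big),\qquad0\le M<N .\tag{21}$$

To obtain (*ii*), decompose $y$ into one copy of $X$ and triples $X^{(M_i)}$ with $M_i<N$. Extend $\mathcal H$ and the $L_j$ by zero. For each $i$, write $\Psi_{M_i}(Z)=\sum_jV_{ij}^\dagger ZV_{ij}$. Add the couplings $\varepsilon^{-1/2}V_{ij}$, which map block $i$ into the block of $X$. On block diagonal operators, the resulting Lindblad operator is

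$$Z_0\oplus\bigoplus_iZ_i\ \longmapsto\ \mathcal L(Z_0)\oplus\bigoplus_i\varepsilon^{-1}\big(\Psi_{M_i}(Z_0)-Z_i\big).$$

By (21), it sends $y$ to $F_0+Fy$.

It remains to obtain (*iv*). For $N=1$, use (3). For $N\ge2$, the existence theorem for quantum stochastic flows [19], [14, Sec. 28] is used in the following form. Let $\mathcal A$ be a unital $*$-algebra of matrices and $\pi:\mathcal A\to\mathcal A\otimes\mathbb C^{m\times m}$ a unital $*$-homomorphism. Let $R$ be a column of $m$ elements of $\mathcal A$, and let $\mathcal H'\in\mathcal A$ be self-adjoint. Put

$$\mathcal G(Z)=-i[Z,\mathcal H']+R^\dagger\pi(Z)R-\tfrac12\{R^\dagger R,Z\}.$$

Consider the QSDE whose counting, creation, annihilation and time coefficients are, respectively,

$$\pi(Z)-Z\otimes I,\qquad\pi(Z)R-RZ,\qquad R^\dagger\pi(Z)-ZR^\dagger,\qquad\mathcal G(Z).$$

Its solution is an adapted family of unital $*$-homomorphisms $J_t:\mathcal A\to\mathcal A\otimes B(\mathrm{Fock})$ with $J_0(Z)=Z\otimes I$ and $\mathbb E_sJ_{s+t}=J_se^{t\mathcal G}$.

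Take $\mathcal A=\mathbb C^{n\times n}\oplus\mathbb C^{2\times2}$. Choose $m'$ so large that $m=nm'$ is at least the number of couplings $L_j$, and that $\Psi_1(Z)=V^\dagger(Z\otimes I_{2m'})V$ for an isometry $V$. Pad the list of couplings with zeros. Let $U:\mathbb C^2\otimes\mathbb C^m\to\mathbb C^n\otimes\mathbb C^{2m'}$ be any unitary, and set

$$\pi(Z_0\oplus Z_1)=(Z_0\otimes I_m)\oplus U^\dagger(Z_0\otimes I_{2m'})U,$$

$$R=\mathrm{col}(L_1,\dots,L_m)\oplus\varepsilon^{-1/2}U^\dagger V,\qquad\mathcal H'=\mathcal H\oplus0 .$$

Then

$$\mathcal G(Z_0\oplus Z_1)=\mathcal L(Z_0)\oplus\varepsilon^{-1}\big(\Psi_1(Z_0)-Z_1\big),$$

so $\mathcal G(X\oplus\sigma)=F_0+F(X\oplus\sigma)$ by (21).

Let $x(t)$ be the $\mathbb C^2$ block of $J_t(X\oplus\sigma)$. It is the image of a spin triple under a $*$-homomorphism, and so is a spin triple of size at most $N$. It satisfies (20) and $x(0)=\sigma$. The same block of $J_t(I\oplus0)$ has vacuum expectation $(1-e^{-t/\varepsilon})I$, which is nonzero for $t>0$. Hence $x(t)$ contains a copy of $X$, and the size is exactly $N$. ∎

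For $N\ge2$, the evolution in (*iv*) changes the spin, so it is not a unitary evolution of a two-level system. It nevertheless has the initial condition, the form of drift and the commutation relations considered in [2]. The next corollary measures how far such evolutions can depart from the bilinear case.

**Corollary 2.** Consider commutation-preserving evolutions with $x(0)=\sigma$.

*i.* If the drift is a Bloch drift with positive rates and $T_2>2T_1$, the size is at least $2\lceil T_2/(2T_1)\rceil-2$. This size is attained when $F_0=0$.

*ii.* Finite size requires $F+F^T\le0$. If $F+F^T<0$, then for any $F_0$ the drift $(F_0,F)$ occurs at every sufficiently large size.

*Proof:* The lower bound in (*i*) is (18) combined with Theorem 4. When $\mu=0$ and $T_2>T_1$, the strongest inequality in (13) is the one with $\ell=\lfloor n/2\rfloor$, which is (18). Attainment follows from Theorems 2 and 4.

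For (*ii*), Theorems 3 and 4 give $h(v)+h(-v)\ge0$, that is, $F+F^T\le0$. If the inequality is strict, choose $\varepsilon>0$ such that $F'=F+\varepsilon I$ still has negative definite symmetric part. For large $N$, the drift $(F_0,F')$ satisfies $h\ge0$, and $-\mathrm{Tr}(F')/N\le\varepsilon$. Apply Theorem 3 to it and add a nonnegative multiple of $(0,-I)$, which lies in $\mathcal C_N$ by Theorem 2. This gives $(F_0,F)\in\mathcal C_N$, and Theorem 4 completes the proof. ∎

## VI. Conclusions

With unrestricted noise and finite size $N$, preservation of the Pauli commutation relations constrains an affine drift exactly as much as physical realizability by a spin $N/2$ does. The realizable drifts were determined for axially symmetric relaxation at every spin, and without symmetry assumptions at spins $1/2$ and $1$. The two-level inequality $T_2\le2T_1$ is the first of the sharp bounds $T_2\le2(\lfloor N/2\rfloor+1)T_1$, and no bound independent of $N$ exists.

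It remains open whether $K_N\ge0$ is sufficient for every drift when $N\ge3$. By the proof of Theorem 3, any drift satisfying it becomes realizable after adding isotropic damping of relative size $1/N$.
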